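\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\G}{\mathrm{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sltwo}{\mathfrak{sl}_2}
\newcommand{\Rf}{\mathbb{R}}
\newcommand{\Cf}{\mathbb{C}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\inv}{^{-1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\invtp}{^{-\mathsf T}}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\begin{document}

\title{Necessary and Sufficient Conditions for the Equivalence of Left- and Right-Invariant Extended Kalman Filters on Connected Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
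The left- and right-invariant extended Kalman filters (EKFs) are known to coincide when the error is expressed in exponential coordinates and the covariance is reset with the full group Jacobian. This paper replaces that sufficient condition by a necessary and sufficient one. It applies on every connected matrix Lie group, to general error parametrizations, and to resets that are invertible or, together with the parametrizations, analytic. Equality of the state estimates for a single observable system already forces the condition. We then determine which resets given by power series in $\ad_\zeta$ yield equivalent filters, for suitable invariant errors and for corrections $\zeta$ in a neighborhood of zero. On a non-abelian group of dimension $k$, a reset of finite order can do so if and only if $\ad_\zeta^{2k+1}$ and $\ad_\zeta^{2k+3}$ are inner derivations for every $\zeta$. This holds for the extended pose groups and fails for the spatial similarity and Galilean groups. In aided inertial navigation, the first-order reset with a Cayley-type update gives identical left and right estimates for corrections of any size.
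\end{abstract}

\section{Introduction}

Many navigation and robotic systems estimate their state with an extended Kalman filter (EKF). When the state contains an orientation or a pose, it is natural to keep the estimate on a matrix Lie group and to attach the covariance to a local error. The multiplicative EKF \cite{lefferts,markley,sola}, the Lie group EKF \cite{bourmaud} and the invariant EKF (IEKF) \cite{barrau} all follow this pattern.

The designer of such a filter makes three choices. The first is whether the error is left- or right-invariant. The second is how that error is parametrized by a vector. The exponential map is the usual option, although alternatives are common for orientations \cite{markley} and are available for poses \cite{selig,barfoot,luo}. The third is the \emph{covariance reset} applied after the estimate has been corrected. The IEKF uses no reset, \cite{sola} keeps the first-order term of the group Jacobian, \cite{mueller,ge22} use half the correction or, equivalently, a parallel transport, and \cite{bourmaud,gill} use the full Jacobian.

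Maurer, Basso, Schmidt-Didlaukies and Bryne \cite[Theorem 1]{maurer} proved that the first choice is immaterial if the exponential map and the full-order reset are used. Ge et al.\ \cite{ge25} reached the same conclusion in parallel and also treated discrete-time systems. Both results give a sufficient condition. In \cite{maurer} the full-order reset is described as essential, and this is supported by simulations of the zero- and first-order resets.

Later work compares more general errors. Han et al.\ \cite{han} and Tian, He and Hao \cite{tian} relate the linearized models of two error-state filters by a change of frame. They show that one filter can reproduce another if its correction step is transformed accordingly. It is also noted in \cite{tian} that equal linearizations do not imply equal filters. To our knowledge, it has not been determined which errors and resets make the left and right filters agree, or on which groups a reduced-order reset can do so.

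This paper makes two main contributions, both for connected groups. Firstly, we characterize the equivalence of two filters with general errors and resets, under an invertibility or analyticity assumption (Theorem~\ref{thm:main}). Sufficiency is a change of variables of the kind used in \cite{maurer,han,tian}. The new part is the converse, which needs only the state estimates of one observable system. For globally defined analytic filters and observable analytic systems with piecewise constant inputs, it gives a dichotomy: the estimates agree either for all data or for almost none. The theorem of \cite{maurer} is a special case of the sufficiency statement.

Secondly, we classify the power series resets for which some invariant errors make the left and right filters equivalent for corrections near zero (Theorem~\ref{thm:series}). We also identify the groups on which a reset of finite order suffices (Theorem~\ref{thm:finite}). With the exponential map, finite order is possible only for nilpotent Lie algebras, which confirms the observation in \cite{maurer}. With other parametrizations, every order $r\ge1$ is possible on the extended pose groups. On the Galilean group, no parametrization makes a finite order possible. The closest algebraic result is that of Lu and Ye \cite[Theorem 4.9]{luye}: the Cayley transform applies to a representation exactly when the image of the Lie algebra is closed under odd powers. The Cayley transform corresponds to the first-order reset. Here we need arbitrary series, as well as equivariant maps into groups that may have a center.

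Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:ekf} defines the filters. Section~\ref{sec:equiv} proves the equivalence criterion, and Section~\ref{sec:reduced} classifies the resets. Section~\ref{sec:case} applies the results to the navigation problem of \cite{maurer}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Smooth means $C^\infty$, and analytic means real analytic. The Jacobian matrix of a map $\psi$ between vector spaces is $\psi'$. We write $P\succ0$ for a positive definite matrix, and $x^\times$ for the matrix of the cross product with $x\in\Rf^3$.

\subsection{Matrix Lie Groups}
Throughout, $\G$ is a connected matrix Lie group of dimension $k$. Its Lie algebra $\g$ is identified with $\Rf^k$ through $\xi\mapsto\xi^\wedge$, so that $\Ad_g$ and $\ad_\zeta=[\zeta,\cdot\,]$ are $k\times k$ matrices. We have $\Ad_{\exp\zeta}=e^{\ad_\zeta}$ and $\ad_{\Ad_g\zeta}=\Ad_g\ad_\zeta\Ad_g\inv$. The complexification of $\g$ is $\g_\Cf$, and $\sltwo$ stands for $\sltwo(\Cf)$.

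A linear map is \emph{inner} if it equals $\ad_x$ for some $x$. Every inner map is a derivation of the bracket. A polynomial map $\psi:\g\to\g$ is \emph{equivariant} if
\begin{equation}\label{eq:equivariant}
\psi'(\zeta)[x,\zeta]=[x,\psi(\zeta)]\quad\text{for all }x,\zeta .
\end{equation}
Since $\G$ is connected, this is the same as $\psi(\Ad_g\zeta)=\Ad_g\psi(\zeta)$ for all $g$. We use \eqref{eq:equivariant} for complex Lie algebras as well. The theorems of Engel, Lie and Levi, and the representation theory of $\sltwo$, can be found in \cite{jacobson}.

\subsection{Derivatives and Group Jacobians}
For a smooth vector-valued map $c$ on $\G$, let $\mathrm{d}c(g)$ be the derivative of $\xi\mapsto c(g\exp\xi)$ at zero. The right and left group Jacobians are $f_\infty(\ad_\zeta)$ and $f_\infty(-\ad_\zeta)$, where
\begin{equation}\label{eq:fr}
f_r(z):=\sum_{i=0}^{r}\frac{(-z)^i}{(i+1)!},\qquad f_\infty(z)=\frac{1-e^{-z}}{z}.
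\end{equation}
Note that $f_\infty(-z)=e^zf_\infty(z)$.

\section{Extended Kalman Filters With General Errors and Resets}\label{sec:ekf}

\subsection{System Dynamics and Measurements}
As in \cite{maurer}, a \emph{system} is a Stratonovich equation on $\G$ with sampled measurements,
\begin{subequations}\label{eq:system}
\begin{align}
\dot g&=g[a(g,u)+B(g,u)\mu]^\wedge,\\
y&=c(g,u)+D(g,u)\eta .
\end{align}
\end{subequations}
The maps $a,B,c,D$ are smooth, and the noises $\mu,\eta$ have covariances $Q,N$. The piecewise continuous input $u$, the initial time $t_0$ and the measurement times $t_1<t_2<\cdots$, with $t_0\le t_1$, are part of the system. We assume that $W:=DND\tp\succ0$ and that noise-free solutions exist for all times, forward and backward. The linearization in the body frame has the matrices
\[
A:=\mathrm{d}a-\ad_a,\qquad C:=\mathrm{d}c .
\]

Consider the noise-free trajectory that passes through $g$ at time $t_1$. Along it, let $\Phi_j(g)$ be the transition matrix of $A$ from $t_1$ to $t_j$, and let $C_j(g)$ be the value of $C$ at $t_j$. We call the system \emph{observable in $L$ steps} if the open set
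\[
\G_{\rm obs}:=\Big\{g: C_1(g)\ne0,\ \bigcap_{j=2}^{L}\ker C_j(g)\Phi_j(g)=\{0\}\Big\}
\]
is dense in $\G$. Every group carries such a system: take $a=0$ and measure all entries of the matrix $g$.

\subsection{The Filter Equations}
A local error $\xi$ about an estimate $g_o$ is defined by $g=\phi(g_o,\xi)$. We require that $\phi$ be a smooth submersion, as a map of both arguments, and that
\[
\phi(g_o,\xi)=g_o\exp\big(T(g_o)\inv\xi+\bigO(|\xi|^2)\big)
\]
with $T(g_o)$ invertible. The submersion property holds whenever $\phi(g_o,\cdot)$ is a chart, and it holds for all invariant errors below. A \emph{reset} is a continuous matrix function $\Gamma(g_o,\xi)$ with $\Gamma(g_o,0)=I$.

To first order, $\xi$ is $T(g_o)$ times the body-frame error. Its linearized model therefore has the matrices \cite{han,tian}
\begin{equation}\label{eq:frames}
A_T=(TA+\dot T)T\inv,\quad B_T=TB,\quad C_T=CT\inv .
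\end{equation}
The resulting filter is Algorithm~\ref{alg:ekf}, where all matrices are evaluated at the current estimate.

\begin{algorithm}[tb]
\caption{EKF with error $\phi$ and reset $\Gamma$}\label{alg:ekf}
\begin{algorithmic}[0]
\State \textbf{Propagation:} Between measurements, solve
\begin{align*}
\dot g_o&=g_o[a(g_o,u)]^\wedge\\
\dot P&=A_TP+PA_T\tp+B_TQB_T\tp
\end{align*}
\State \textbf{Measurement update:} When $y$ arrives, set
\begin{align*}
K&=PC_T\tp(C_TPC_T\tp+W)\inv\\
\xi_o&=K(y-c(g_o,u))\\
g_o^+&=\phi(g_o,\xi_o)\\
P^+&=\Gamma(g_o,\xi_o)(I-KC_T)P\,\Gamma(g_o,\xi_o)\tp
\end{align*}
\end{algorithmic}
\end{algorithm}

\subsection{Left- and Right-Invariant Filters}
Let $U\subset\Rf^k$ be a connected, open, $\Ad$-invariant neighborhood of zero. A \emph{parametrization} is a smooth map $\rho:U\to\G$ with $\rho(\xi)=\exp(\xi+\bigO(|\xi|^2))$. The \emph{left filter} $(\rho,\Gamma)$ and the \emph{right filter} $(\bar\rho,\bar\Gamma)$ use the errors
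\[
\phi(g_o,\xi)=g_o\rho(\xi),\qquad \bar\phi(g_o,\xi)=\bar\rho(\xi)g_o ,
\]
and resets that depend only on $\xi\in U$. Their frames are $T=I$ and $\bar T=\Ad_{g_o}$.

A \emph{series reset} is a pair $(f,\bar f)$ of real power series that converge near zero and satisfy $f(0)=\bar f(0)=1$. It defines
\[
\Gamma(\xi)=f(\ad_\xi),\qquad\bar\Gamma(\xi)=\bar f(\ad_\xi).
\]
It has \emph{finite order} if $f$ and $\bar f$ are polynomials. The \emph{order-$r$ reset} is the pair $(f_r(z),f_r(-z))$. The two algorithms of \cite{maurer} are the case $\rho=\bar\rho=\exp$ and $r=\infty$.

\section{Characterization of Equivalent Formulations}\label{sec:equiv}

This section determines when two instances of Algorithm~\ref{alg:ekf} agree. Define the \emph{body form} of a filter by
\begin{equation}\label{eq:body}
\begin{aligned}
\phi_b(g,\zeta)&:=\phi(g,T(g)\zeta),\\
\Gamma_b(g,\zeta)&:=T(\phi_b(g,\zeta))\inv\,\Gamma(g,T(g)\zeta)\,T(g),
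\end{aligned}
\end{equation}
and put $P_b:=T(g_o)\inv P\,T(g_o)\invtp$. We need two lemmas. The first is the change of variables of \cite{maurer,han,tian}, written for a general reset.

\begin{lem}\label{lem:body}
The pair $(g_o,P_b)$ follows Algorithm~\ref{alg:ekf} with $(T,\phi,\Gamma)$ replaced by $(I,\phi_b,\Gamma_b)$.
\end{lem}
\begin{proof}
Differentiating $P=TP_bT\tp$ and using \eqref{eq:frames} gives $\dot P_b=AP_b+P_bA\tp+BQB\tp$. At an update, let $K_b:=P_bC\tp(CP_bC\tp+W)\inv$ and $\zeta:=K_b(y-c)$. Then $K=TK_b$, $\xi_o=T\zeta$ and $(I-KC_T)P=T(I-K_bC)P_bT\tp$. Substitution into the last two lines of the algorithm yields \eqref{eq:body}.
\end{proof}

\begin{lem}\label{lem:gains}
Let $g\in\G_{\rm obs}$. Run two linear Kalman filters on the linearization along the trajectory through $g$, with covariances $P,\bar P\succ0$ just after $t_1$. If their gains agree at $t_2,\dots,t_L$, then $P=\bar P$.
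\end{lem}
\begin{proof}
Let $\Delta$ be the difference of the two covariances. A Kalman gain with prior covariance $P^-$ satisfies $(I-KC)P^-C\tp=KW$, and $I-KC$ is invertible. Equal gains therefore imply $C\Delta=0$, and hence $\Delta^+=(I-KC)\Delta=\Delta$. The process noise cancels in $\Delta$ during propagation. Thus $\Delta(t_j)=\Phi_j(P-\bar P)\Phi_j\tp$ and $C_j\Phi_j(P-\bar P)=0$ for $j=2,\dots,L$.
\end{proof}

We compare two filters, one of them marked by a bar, on a connected open set $\mathcal U\supset\G\times\{0\}$ on which both body forms are defined. Runs are followed as long as the pairs $(g_o,\zeta)$ of both filters stay in $\mathcal U$. This is no restriction if $\mathcal U=\G\times\Rf^k$. Initial conditions are \emph{matched} if $\bar g_o=g_o$ and $\bar P_b=P_b\succ0$ at $t_0$. The filters are \emph{equivalent} if
\begin{equation}\label{eq:equiv}
\bar g_o=g_o,\qquad \bar P_b=P_b
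\end{equation}
at all times, for every system, all matched initial conditions and all measurements. For a left and a right filter, we take $\mathcal U=\G\times U$. The second equality then reads $\bar P=\Ad_{g_o}P\Ad_{g_o}\tp$, as in \cite{maurer}.

\begin{thm}\label{thm:main}
Assume that $\Gamma_b$ and $\bar\Gamma_b$ are invertible on $\mathcal U$, or that both body forms are analytic on $\mathcal U$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\bar\phi_b=\phi_b$ and $\bar\Gamma_b=\Gamma_b$ on $\mathcal U$.
\item[(b)] The two filters are equivalent.
\item[(c)] For one system that is observable in $L$ steps, the state estimates agree after each of the first $L$ updates, for all matched initial conditions and all measurements.
\end{enumerate}
Suppose moreover that both body forms are analytic on $\mathcal U=\G\times\Rf^k$ and that (a) fails. Consider any system that is observable in $L$ steps and has analytic $a,B,c,D$ and a piecewise constant input. Then the estimates differ after one of the first $L$ updates for almost every $(g_o(t_0),P_b(t_0),y_1,\dots,y_L)$.
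\end{thm}
\begin{proof}
Lemma~\ref{lem:body} shows that (a) implies (b). Since an observable system exists, (b) implies (c). Assume (c), and work in the body frame.

\emph{Step 1: prescribing the correction.} Fix $(g,\zeta)\in\mathcal U$ with $C\zeta\ne0$, where $C:=C_1(g)$. Such pairs form an open dense subset of $\mathcal U$. Choose $g_o(t_0)$ so that the prediction at $t_1$ is $g$. By the choice of $P_b(t_0)$, the predicted covariance can be any $P\succ Q_0$, where $Q_0$ is the process noise accumulated on $[t_0,t_1]$. Define the vector space
\[
\mathcal S:=\{S=S\tp: S\zeta\in\range C\tp\}.
\]
It contains $C\tp W\inv C$ and the positive definite matrix $C\tp C+I-\zeta\zeta\tp/|\zeta|^2$. Small multiples of the latter show that the matrices
\begin{equation}\label{eq:S}
S=P\inv+C\tp W\inv C,\qquad P\succ Q_0,\quad P\inv\in\mathcal S,
\end{equation}
form a nonempty open subset of $\mathcal S$. For each of them, $(I-KC)P=S\inv$ and $K=S\inv C\tp W\inv$. As $S\zeta\in\range C\tp$, there is a measurement $y_1$ with $K(y_1-c)=\zeta$. By (c), $\bar\phi_b(g,\zeta)=\phi_b(g,\zeta)$. Continuity gives $\bar\phi_b=\phi_b$ on $\mathcal U$.

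\emph{Step 2: recovering the covariance.} Consider the open subset of $\mathcal U$ on which $\Gamma_b$ and $\bar\Gamma_b$ are invertible, and let $\Omega$ be its connected component containing $\G\times\{0\}$. Since $\phi_b$ is an open map, the pairs with $C_1(g)\zeta\ne0$ and $\phi_b(g,\zeta)\in\G_{\rm obs}$ are dense in $\Omega$. Take such a pair and any run from Step 1.

For $2\le j\le L$, choose $y_2,\dots,y_{j-1}$ equal to their predictions. The corrections then vanish, so both estimates follow the noise-free trajectory through $\phi_b(g,\zeta)$, and both covariances follow the linear Kalman filter along it. Apply a small innovation $e$ at $t_j$. By (c), $\phi_b(g_o,Ke)=\phi_b(g_o,\bar Ke)$, and differentiation at $e=0$ gives $K=\bar K$ at $t_j$. Lemma~\ref{lem:gains} now yields
\[
\Gamma_bS\inv\Gamma_b\tp=\bar\Gamma_bS\inv\bar\Gamma_b\tp
\]
at $(g,\zeta)$, for every $S$ in \eqref{eq:S}.

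\emph{Step 3: recovering the reset.} With $M:=\Gamma_b\inv\bar\Gamma_b$, the last equality becomes $M\tp SM=S$. It is linear in $S$, so it holds on all of $\mathcal S$. If $\ell\perp\zeta$ or $\ell\in\range C\tp$, then $\ell\ell\tp\in\mathcal S$, and hence $M\tp\ell=\pm\ell$. These vectors span $\Rf^k$ because $C\zeta\ne0$. Thus $M^2=I$ on a dense subset of $\Omega$, and by continuity on $\Omega$. The trace of $M$ is then a continuous integer-valued function that equals $k$ at $\zeta=0$. An involution with trace $k$ is the identity, so $M=I$ on $\Omega$. In the invertible case $\Omega=\mathcal U$. In the analytic case, the identity theorem extends $\bar\Gamma_b=\Gamma_b$ to $\mathcal U$. This proves (a).

For the last claim, the sum of $\|g_o^+(t_j)-\bar g_o^+(t_j)\|_F^2$ over $j\le L$ is an analytic function of the initial condition and the measurements, which range over a connected manifold. Since (c) fails, this function is not identically zero. Its zero set therefore has measure zero \cite{mityagin}.
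\end{proof}

For invariant errors, the criterion takes the following form.

\begin{cor}\label{cor:lr}
Assume that $\Gamma,\bar\Gamma$ are invertible on $U$, or that $\rho,\bar\rho,\Gamma,\bar\Gamma$ are analytic on $U$. The left filter $(\rho,\Gamma)$ and the right filter $(\bar\rho,\bar\Gamma)$ are equivalent if and only if $\bar\rho=\rho$ and, for all $g\in\G$ and $\zeta\in U$,
\begin{subequations}\label{eq:lr}
\begin{align}
\rho(\Ad_g\zeta)&=g\rho(\zeta)g\inv,\label{eq:lr1}\\
\Gamma(\Ad_g\zeta)&=\Ad_g\Gamma(\zeta)\Ad_g\inv,\label{eq:lr2}\\
\bar\Gamma(\zeta)&=\Ad_{\rho(\zeta)}\Gamma(\zeta).\label{eq:lr3}
\end{align}
\end{subequations}
\end{cor}
\begin{proof}
Condition (a) reads $\bar\rho(\Ad_g\zeta)g=g\rho(\zeta)$ and $\bar\Gamma(\Ad_g\zeta)\Ad_g=\Ad_{g\rho(\zeta)}\Gamma(\zeta)$. At $g=I$ these are $\bar\rho=\rho$ and \eqref{eq:lr3}. Substituting them back turns the general case into \eqref{eq:lr1} and \eqref{eq:lr2}.
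\end{proof}

Series resets always satisfy \eqref{eq:lr2}, and the exponential map satisfies \eqref{eq:lr1}.

\begin{cor}\label{cor:exp}
Let $\rho=\bar\rho=\exp$. A series reset gives equivalent filters if $\bar f(z)=e^zf(z)$. Otherwise, let $q$ be the order of the zero of $\bar f(z)-e^zf(z)$ at the origin. Then the filters are equivalent if and only if $\ad_\zeta^q=0$ for all $\zeta$. For the order-$r$ reset, $q=r+1$ if $r$ is even and $q=r+2$ if $r$ is odd.
\end{cor}
\begin{proof}
Condition \eqref{eq:lr3} says that $\bar f-e^zf$ vanishes at every $\ad_\zeta$. The term of lowest degree in $\zeta$ is a nonzero multiple of $\ad_\zeta^q$, and all later terms vanish if this one does. For the order-$r$ reset, put $\delta:=f_\infty-f_r$. Then $\bar f(z)-e^zf(z)=e^z\delta(z)-\delta(-z)$. The leading term is $-2z^{r+1}/(r+2)!$ for even $r$ and $(r+1)z^{r+2}/(r+3)!$ for odd $r$.
\end{proof}

The choice $f=f_\infty$ recovers \cite[Theorem 1]{maurer}. More generally, the pair $(f(z),f(-z))$ works on every group whenever $e^{z/2}f(z)$ is even. This includes the reset $f(z)=e^{-z/2}$ of \cite{mueller,ge22}. Two polynomials never satisfy $\bar f=e^zf$. By Engel's theorem, the exponential map thus permits a reset of finite order exactly when $\g$ is nilpotent.

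\section{Equivalence With Reduced-Order Resets}\label{sec:reduced}

Condition \eqref{eq:lr3} can also be read as an equation for $\rho$. We call a series reset \emph{admissible} if there are a neighborhood $U$ and parametrizations $\rho,\bar\rho$ on it for which the left and right filters are equivalent. On an abelian group every series reset is the identity, so we assume in this section that $\G$ is non-abelian.

\subsection{The Admissible Resets}
A \emph{lift} of $\ad^n$ is an equivariant homogeneous polynomial map $\psi$ of degree $n$ with $\ad_{\psi(\zeta)}=\ad_\zeta^n$ for all $\zeta$. Define
\begin{align*}
\Sigma&:=\{n\ge0:\ad^{n+1}\text{ has a lift}\},\\
\Sigma_0&:=\{n\ge0:\ad_\zeta^{n+1}\text{ is inner for all }\zeta\}.
\end{align*}
Clearly $0\in\Sigma\subset\Sigma_0$. Recall that a set of nonnegative integers that contains zero and is closed under addition is finitely generated. It also contains all large multiples of its greatest common divisor.

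\begin{lem}\label{lem:monoid}
The sets $\Sigma$ and $\Sigma_0$ are closed under addition. There are $\kappa>0$ and lifts $\psi_n$ of $\ad^{n+1}$, for $n\in\Sigma$, such that $\psi_0(\zeta)=\zeta$ and $|\psi_n(\zeta)|\le\kappa^n|\zeta|^{n+1}$ on $\Cf^k$.
\end{lem}
\begin{proof}
If $\ad_x=\ad_\zeta^{m+1}$, then
\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\ad_{\zeta+tx}^{n+1}=(n+1)\,\ad_\zeta^{n+m+1}.
\]
The inner maps form a vector space, so $\Sigma_0$ is closed under addition. If $\psi$ and $\tilde\psi$ lift $\ad^{n+1}$ and $\ad^{m+1}$, the same formula shows that the equivariant map
\begin{equation}\label{eq:compose}
\zeta\mapsto\psi'(\zeta)\tilde\psi(\zeta)/(n+1)
\end{equation}
lifts $\ad^{n+m+1}$. Fix a lift $\psi$ for each of finitely many positive generators $n$ of $\Sigma$. Choose $\kappa$ with $\|\psi'(\zeta)\|\le(\kappa|\zeta|)^n$ for each of them. Repeated use of \eqref{eq:compose}, starting from $\psi_0$, gives the bound.
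\end{proof}

The necessity part of the next theorem compares Taylor coefficients of a logarithm, as \cite{luye} does for the Cayley transform.

\begin{thm}\label{thm:series}
For a series reset $(f,\bar f)$ on a connected non-abelian group, write
\[
h(z):=\log\frac{\bar f(z)}{f(z)}=\sum_{n\ge0}h_nz^{n+1}.
\]
The reset is admissible if and only if $h_0=1$ and $h_n=0$ for every $n\notin\Sigma$. In that case one may take
\begin{equation}\label{eq:rho}
\rho(\zeta)=\bar\rho(\zeta)=\exp\Big(\sum_{n\in\Sigma}h_n\psi_n(\zeta)\Big).
\end{equation}
\end{thm}
\begin{proof}
Suppose that the reset is admissible. Intersect $U$ with the invariant set on which $\ad_\zeta$ has small spectral radius, and keep the component of zero. The resets are invertible there, so Corollary~\ref{cor:lr} applies. Put $\psi:=\log\rho$ near zero. By \eqref{eq:lr3}, $e^{\ad_{\psi(\zeta)}}=e^{h(\ad_\zeta)}$, and therefore
\[
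\ad_{\psi(\zeta)}=h(\ad_\zeta)
\]
for small $\zeta$. The linear terms give $h_0=1$, because $\ad\ne0$. By \eqref{eq:lr1}, for each fixed $g$ we have $\psi(\Ad_g\zeta)=\Ad_g\psi(\zeta)$ near zero. Every homogeneous Taylor term of $\psi$ is thus equivariant. If $h_n\ne0$, the term of degree $n+1$, divided by $h_n$, is a lift of $\ad^{n+1}$.

Conversely, Lemma~\ref{lem:monoid} shows that the series in \eqref{eq:rho} converges uniformly on a small ball $\mathcal B\subset\Cf^k$ centered at zero. By equivariance, it converges uniformly on each $\Ad_g\mathcal B$. Hence $\rho$ is an analytic parametrization on the star-shaped invariant set $U:=\bigcup_g\Ad_g(\mathcal B\cap\Rf^k)$, and it satisfies \eqref{eq:lr1}. If $\mathcal B$ is small enough, then $\Ad_{\rho(\zeta)}=e^{h(\ad_\zeta)}=\bar f(\ad_\zeta)f(\ad_\zeta)\inv$ on $U$, which is \eqref{eq:lr3}.
\end{proof}

The zero-order reset has $h=0$ and is never admissible. For $r\ge1$, the function $h$ of the order-$r$ reset is odd and satisfies
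\begin{equation}\label{eq:hr}
h(z)=z+\bigO(z^{r+1}).
\end{equation}
For $r=1$ it is $z+z^3/12+\cdots$. Thus the first-order reset is admissible if and only if $2\in\Sigma$, and then every order $r\ge1$ is admissible.

\subsection{The Groups That Admit a Finite Order}
To obtain an explicit test on $\g$, we show that inner odd powers of high degree have lifts. This takes two lemmas. The first uses the decomposition under $\sltwo$ that goes back to Tits \cite{tits}. For a commutative associative algebra $\mathcal A$, the bracket of $\sltwo\otimes\mathcal A$ is $[x\otimes a,y\otimes b]=[x,y]\otimes ab$.

\begin{lem}\label{lem:split}
Let $\mathfrak c$ be a finite-dimensional complex Lie algebra. Suppose that, for some odd $n\ge3$, every $\ad_\zeta^n$ is a derivation. Then $\mathfrak c$ is a direct sum of ideals
\begin{equation}\label{eq:split}
\mathfrak c\cong(\sltwo\otimes\mathcal A)\oplus\mathfrak r,
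\end{equation}
where $\mathfrak r$ is solvable and $\mathcal A$ is a commutative associative algebra that is unital or zero. On any such $\sltwo\otimes\mathcal A$, every odd power of $\ad$ has a lift.
\end{lem}
\begin{proof}
If $\mathfrak c$ is solvable, take $\mathcal A=0$. Otherwise, by Levi's theorem, $\mathfrak c$ contains a copy of $\sltwo$ with standard basis $E,H,F$. Let $\mathfrak c_j$ be the eigenspace of $\ad_H$ for the integer $j$. If $[E,\mathfrak c_j]\ne0$, the derivation property of $\ad_H^n$ gives
\[
(j+2)^n-j^n=2^n .
\]
The left side is a strictly increasing function of $|j+1|$, so $j\in\{0,-2\}$. In a nontrivial irreducible module, $E$ does not annihilate the lowest weight vector, whose weight is negative. Hence only trivial and adjoint modules occur in $\mathfrak c$. As a module, $\mathfrak c=(\sltwo\otimes\mathcal A_1)\oplus\mathfrak d$, where $\mathfrak d$ is the centralizer of $\sltwo$ and $\mathcal A_1$ is a vector space. We write the chosen copy as $\sltwo\otimes1$.

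Let $x\in\mathfrak c_0=(H\otimes\mathcal A_1)\oplus\mathfrak d$. The coefficient of $t$ in $\ad_{H+tx}^n$ shows that $\ad_H^{n-1}\ad_x$ is a derivation. So is $(2^{n-1}I-\ad_H^{n-1})\ad_x$. This derivation vanishes on $\mathfrak c_{\pm2}$, and hence on $H\otimes\mathcal A_1=[E,\mathfrak c_{-2}]$, where it equals $2^{n-1}\ad_x$. Therefore
\begin{equation}\label{eq:commute}
[\mathfrak c_0,H\otimes\mathcal A_1]=0 .
\end{equation}
Since $H\otimes\mathcal A_1$ generates the module $\sltwo\otimes\mathcal A_1$, the subalgebra $\mathfrak d$ commutes with all of $\sltwo\otimes\mathcal A_1$.

By the Clebsch--Gordan formula and Schur's lemma,
\[
[x\otimes a,y\otimes b]=[x,y]\otimes ab+\operatorname{tr}(xy)\,\beta(a,b)
\]
for a bilinear product on $\mathcal A_1$ with unit $1$ and a bilinear map $\beta$ into $\mathfrak d$. Antisymmetry makes the product commutative, and \eqref{eq:commute} gives $\beta=0$. By \eqref{eq:commute}, $\ad_{H\otimes a}$ and $\ad_{H\otimes b}$ commute. Applying them to $E\otimes c$ gives $a(bc)=b(ac)$, so the product is associative. The ideal $\mathfrak d$ inherits the hypothesis, and \eqref{eq:split} follows by induction on the dimension.

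Finally, $\sltwo\otimes\mathcal A$ is isomorphic to $\mathcal A^3$ with the cross product. There $\ad_\zeta^3=-(\zeta\cdot\zeta)\ad_\zeta$ and $\zeta\cdot[x,\zeta]=0$. Thus $(-\zeta\cdot\zeta)^m\zeta$ is a lift of $\ad^{2m+1}$.
\end{proof}

\begin{lem}\label{lem:solvable}
Let $\mathfrak r$ be a complex solvable Lie algebra of dimension at most $k$. If $\ad_\zeta^n$ is inner for all $\zeta$ and all odd $n\ge k$, then $\ad^n$ has a lift for all sufficiently large odd $n$.
\end{lem}
\begin{proof}
By Lie's theorem, all $\ad_\zeta$ are triangular in one basis. The diagonal entries are linear forms in $\zeta$, called weights. They vanish on the nilpotent ideal $\mathfrak n:=[\mathfrak r,\mathfrak r]$, so they are invariant under inner automorphisms. Group the nonzero weights up to sign, and choose one weight $\alpha$ from each class.

Call $\zeta$ generic if the numbers $\alpha(\zeta)^2$ are distinct and nonzero. For generic $\zeta$, let $\Pi_\alpha(\zeta)$ be the spectral projector of $\ad_\zeta$ for the eigenvalues $\pm\alpha(\zeta)$. Then $\ad_\zeta^n=\sum_\alpha\Pi_\alpha(\zeta)\ad_\zeta^n$ for $n\ge k$. It suffices to find, for each $\alpha$ and all large odd $n$, an equivariant polynomial map $\psi$ with
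\begin{equation}\label{eq:goal}
\ad_{\psi(\zeta)}=\Pi_\alpha(\zeta)\,\ad_\zeta^n\quad\text{for generic }\zeta .
\end{equation}
Indeed, the part of degree $n$ of the sum of these maps is then a lift. Fix $\alpha$.

\emph{Step 1: a lift on a subalgebra.} For generic $x$, Hermite interpolation gives an odd polynomial $\chi_x$, divisible by $z^k$, such that $\chi_x(\ad_x)$ is $\pm I$ on the generalized eigenspaces for $\pm\alpha(x)$ and zero on the others. By hypothesis, $\chi_x(\ad_x)$ is inner. So is $\Pi_\alpha(x)\ad_x^n=\chi_x(\ad_x)^2\ad_x^n$ for every odd $n$.

Fix one generic $x$, write $\chi_x(\ad_x)=\ad_H$, and put
\[
\Pi:=\ad_H^2,\qquad V:=\range\Pi\subset\mathfrak n,\qquad\mathfrak l:=\ker\Pi .
\]
Then $\mathfrak r=\mathfrak l\oplus V$, the subalgebra $\mathfrak l$ is the centralizer of $H$, and $\alpha(H)=1$. For $w\in\mathfrak l$, the matrix
\[
Z_w:=\Pi\,\ad_w-\alpha(w)\,\ad_H
\]
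is strictly triangular and commutes with $\ad_H$. Hence $\ad_w|_V$ has its eigenvalues in $\{\pm\alpha(w)\}$, and its determinant is $\det(\ad_H|_V)\,\alpha(w)^{\dim V}$. The diagonal of $(I-\Pi)\ad_w$ contains only zeros and values of the other weights. Thus $\Pi_\alpha(w)=\Pi$ for generic $w\in\mathfrak l$. Such $w$ are dense in $\mathfrak l$, because $x\in\mathfrak l$. It follows that $\Pi\,\ad_w^n$ is inner for all $w\in\mathfrak l$ and all odd $n$.

Let $\sigma$ be a linear map from matrices to $\mathfrak r$ with $\ad_{\sigma(X)}=X$ for all inner $X$, and put $\sigma_n(w):=\sigma(\Pi\,\ad_w^n)$. Since $\Pi\,\ad_w^n$ vanishes on $\mathfrak l$, the element $\sigma_n(w)$ commutes with $\mathfrak l$. For $l\in\mathfrak l$, the automorphism $e^{\ad_l}$ therefore fixes $\sigma_n(w)$ and commutes with $\Pi\,\ad_w^n$, as well as with $\Pi$. This gives
\begin{equation}\label{eq:linv}
\sigma_n(e^{\ad_l}w)=\sigma_n(w)=e^{\ad_l}\sigma_n(w).
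\end{equation}

\emph{Step 2: conjugation into $\mathfrak l$.} Let $\mathfrak n^1:=\mathfrak n$ and $\mathfrak n^{j+1}:=[\mathfrak n,\mathfrak n^j]$. These are ideals of $\mathfrak r$, so $\Pi$ preserves them. Suppose that $\alpha(\zeta)\ne0$ and $\zeta=w+v$ with $w\in\mathfrak l$ and $v\in V\cap\mathfrak n^j$. This always holds with $j=1$. Then $\alpha(w)=\alpha(\zeta)$, and $s:=(\ad_w|_V)\inv v$ lies in $V\cap\mathfrak n^j$. Since $[s,w]=-v$, we obtain $e^{\ad_s}\zeta\in w+\mathfrak n^{j+1}$.

After a fixed finite number of such steps, we arrive at an inner automorphism $\Theta(\zeta)$ with
\[
w(\zeta):=\Theta(\zeta)\zeta\in\mathfrak l .
\]
Every $s$ vanishes at $\zeta=H$, so $\Theta(H)=I$. Every $\ad_s$ is nilpotent, so the entries of $\Theta(\zeta)^{\pm1}$ are polynomials in $\zeta$ and $1/\alpha(\zeta)$.

\emph{Step 3: extension to $\mathfrak r$.} The map
\[
\psi(\zeta):=\Theta(\zeta)\inv\sigma_n(w(\zeta))
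\]
satisfies \eqref{eq:goal}. With $w=w(\zeta)$ and $n\ge k$, we have
\[
\Pi\,\ad_w^n=\sum_{i<k}\binom ni\alpha(\zeta)^{n-i}\,\ad_H^{n-i}Z_w^i .
\]
The powers of $1/\alpha(\zeta)$ in $\Theta(\zeta)\inv$ and $Z_w^i$ do not depend on $n$. Hence $\psi$ is a polynomial for large $n$.

To prove equivariance, take $\zeta$ near $H$ and $\theta=e^{\ad_\xi}$ with $\xi$ small. The automorphism $\tau:=\Theta(\theta\zeta)\,\theta\,\Theta(\zeta)\inv$ maps $w(\zeta)$ to $w(\theta\zeta)$. It is a product of a fixed number of exponentials of small elements, so $\tau=e^{\ad_v}e^{\ad_l}$ with small $v\in V$ and $l\in\mathfrak l$. The map $(v,w)\mapsto e^{\ad_v}w$ on $V\times\mathfrak l$ is injective near $(0,H)$, because its derivative $(v,w)\mapsto w-[H,v]$ is invertible. It takes the same value at $(v,e^{\ad_l}w(\zeta))$ and $(0,w(\theta\zeta))$, so $v=0$. Now \eqref{eq:linv} gives $\sigma_n(w(\theta\zeta))=\tau\sigma_n(w(\zeta))$, that is, $\psi(\theta\zeta)=\theta\psi(\zeta)$. Differentiation in $\xi$ yields \eqref{eq:equivariant} near $H$. As a polynomial identity, it holds everywhere.
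\end{proof}

We can now decide on which groups a finite order suffices.

\begin{thm}\label{thm:finite}
For a connected non-abelian matrix Lie group of dimension $k$, the following are equivalent.
\begin{enumerate}
\item[(a)] The order-$r$ reset is admissible for all sufficiently large integers $r$.
\item[(b)] Some reset of finite order is admissible.
\item[(c)] Some series reset with rational $f,\bar f$ is admissible.
\item[(d)] $\ad_\zeta^{2k+1}$ and $\ad_\zeta^{2k+3}$ are inner for every $\zeta\in\g$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c).

We first note that if $\Sigma_0$ contains all large even integers, then
\begin{equation}\label{eq:allodd}
\ad_\zeta^n\text{ is inner for all $\zeta$ and all odd }n\ge k .
\end{equation}
Indeed, $X:=\ad_\zeta$ is invertible on the range of $X^k$, and the inverse of $X^2$ there is a polynomial in $X^2$. Hence $X^n$ is a linear combination of odd powers of $X$ that are as high as we wish.

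Assume (c). Then $h'$ is the logarithmic derivative of a rational function, so it vanishes at infinity and its poles are simple with nonzero integer residues. By Theorem~\ref{thm:series}, $h'(0)=1$. Thus $h'$ is not constant and has a pole $z_0$. Let $d\ge1$ be the greatest common divisor of the indices $n$ with $h_n\ne0$, and let $\lambda:=e^{2\pi i/d}$. Then $h'(\lambda z)=h'(z)$, so the residue at $\lambda z_0$ is $\lambda$ times the residue at $z_0$. Hence $\lambda$ is rational, and $d\le2$. These indices lie in $\Sigma\subset\Sigma_0$ by Theorem~\ref{thm:series}. By Lemma~\ref{lem:monoid}, $\Sigma_0$ contains all large even integers, and \eqref{eq:allodd} gives (d).

Assume (d). Then $2k$ and $2k+2$ lie in $\Sigma_0$, so Lemma~\ref{lem:monoid} again gives \eqref{eq:allodd}. This property consists of polynomial identities in $\zeta$. It therefore passes to $\g_\Cf$, and then to both ideals in the decomposition of Lemma~\ref{lem:split}. By Lemmas~\ref{lem:split} and~\ref{lem:solvable}, $\ad^n$ has a lift on each ideal for all large odd $n$. The direct sum of the two lifts is a lift on $\g_\Cf$. The conditions defining a lift are linear equations with real data for its coefficients, so its real part is a lift on $\g$. Thus $\Sigma$ contains all large even integers. Since $h$ in \eqref{eq:hr} is odd, Theorem~\ref{thm:series} gives (a).
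\end{proof}

For many groups used in estimation, one of two extreme cases occurs.

\begin{cor}\label{cor:groups}
If $\g_\Cf$ has the form \eqref{eq:split} with $\mathfrak r$ abelian, then the order-$r$ reset is admissible for every $r\ge1$. If $\g_\Cf$ does not have the form \eqref{eq:split} for any solvable $\mathfrak r$, then a series reset is admissible if and only if $\bar f(z)=e^zf(z)$.
\end{cor}
\begin{proof}
In the first case, the real part of the lift in Lemma~\ref{lem:split} shows that $2\in\Sigma$. In the second case, a positive $n\in\Sigma$ would give $2n\in\Sigma$, and Lemma~\ref{lem:split} would apply with exponent $2n+1$. Hence $\Sigma=\{0\}$. Both claims now follow from Theorem~\ref{thm:series}.
\end{proof}

The first case covers $\mathrm{SO}(3)$, $\SE(3)$, the extended pose groups $\SE_m(3)$, and their products with each other and with vector spaces. Indeed, $\mathfrak{se}_m(3)=\mathfrak{so}(3)\otimes\mathcal A$, where $\mathcal A$ is spanned by $1,\epsilon_1,\dots,\epsilon_m$ with $\epsilon_i\epsilon_j=0$.

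The second case covers $\mathrm{SL}(m)$ for $m\ge3$, whose complexified Lie algebra is simple and different from $\sltwo$. It also covers the similarity group $\mathrm{Sim}(3)$ and the Galilean group $\mathrm{SGal}(3)$. Their derived algebras, $\mathfrak{se}(3)$ and $\mathfrak{se}_2(3)$, are perfect and have codimension one. In \eqref{eq:split} this would force $\mathfrak r$ to be a one-dimensional center, but both Lie algebras are centerless.

\section{Navigation Case Study}\label{sec:case}

We return to the problem simulated in \cite{maurer} and treat it analytically. The state is $g=(R,p,v,b_f,b_\omega)\in\SE_2(3)\times\Rf^6$, the inputs $u_f,u_\omega$ are the inertial readings, and the position $p$ is measured with additive noise. The noise-free dynamics are
\begin{equation}\label{eq:ins}
\begin{gathered}
\dot R=R(u_\omega-b_\omega)^\times,\qquad\dot v=R(u_f-b_f)+\gamma,\\
\dot p=v,\qquad\dot b_f=-b_f/T_f,\qquad\dot b_\omega=-b_\omega/T_\omega,
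\end{gathered}
\end{equation}
with gravity $\gamma$ and time constants $0<T_f,T_\omega<\infty$. White noise is added to the readings and to the bias rates.

For a correction $\zeta=(\vartheta,\nu_1,\nu_2,\beta)\in\Rf^3\times\Rf^3\times\Rf^3\times\Rf^6$, define
\begin{equation}\label{eq:cayley}
\begin{gathered}
\rho_c(\zeta):=(R_c,\ \Lambda\nu_1,\ \Lambda\nu_2,\ \beta),\\
R_c:=(I+\tfrac12\vartheta^\times)(I-\tfrac12\vartheta^\times)\inv,\quad
\Lambda:=\frac{I+\frac12\vartheta^\times}{1+\frac14|\vartheta|^2}.
\end{gathered}
\end{equation}
On the pose, this is the Cayley map of the adjoint representation, which is known in kinematics \cite{selig,barfoot,luo}.

\begin{prop}\label{prop:ins}
The following hold on $\SE_2(3)\times\Rf^6$.
\begin{enumerate}
\item[(a)] With $\rho=\bar\rho=\rho_c$ and the first-order reset, the left and right filters are equivalent on $U=\Rf^{15}$.
\item[(b)] Use $\rho=\bar\rho=\exp$ and the order-$r$ reset with $0\le r<\infty$. Let the inputs of \eqref{eq:ins} be constant on the cells of a fixed finite partition of $[t_0,t_8]$ whose nodes include the measurement times. For almost every input record, the left and right estimates differ within eight updates, for almost all matched initial conditions and measurements.
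\end{enumerate}
\end{prop}
\begin{proof}
(a) The biases are central and can be ignored. On $\SE_2(3)$,
\[
\ad_\zeta=\begin{bmatrix}\vartheta^\times&0&0\\ \nu_1^\times&\vartheta^\times&0\\ \nu_2^\times&0&\vartheta^\times\end{bmatrix},\quad
\Ad_g=\begin{bmatrix}R&0&0\\ p^\times R&R&0\\ v^\times R&0&R\end{bmatrix}.
\]
The resets $\Gamma=I-\frac12\ad_\zeta$ and $\bar\Gamma=I+\frac12\ad_\zeta$ are invertible for every $\zeta$. Let $M:=(I-\frac12\vartheta^\times)\inv$. The matrix $\bar\Gamma\Gamma\inv=2\Gamma\inv-I$ has diagonal blocks $R_c$, and its two lower blocks in the first column are $M\nu_i^\times M$. Since $M=M\tp R_c$ and $M\nu^\times M\tp=(\det(M)M\invtp\nu)^\times=(\Lambda\nu)^\times$, these blocks equal $(\Lambda\nu_i)^\times R_c$. Hence $\bar\Gamma\Gamma\inv=\Ad_{\rho_c(\zeta)}$, which is \eqref{eq:lr3}. As $\Ad$ is injective on $\SE_2(3)$, this identity and \eqref{eq:lr2} imply \eqref{eq:lr1}. Corollary~\ref{cor:lr} gives the claim.

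(b) The Lie algebra is not nilpotent, so the filters are not equivalent by Corollary~\ref{cor:exp}. By Theorem~\ref{thm:main}, it suffices to prove observability in eight steps for almost every input record. We always have $C_1\ne0$. The Gram determinant of the stacked matrices $C_j\Phi_j$, $2\le j\le8$, is analytic in $g$ and in the input values. It is therefore enough to find one point where it is nonzero.

Take $g=I$ and $u_\omega=0$. Let $u_f$ equal $0$ on $[t_1,t_4)$, the unit vector $e_1$ on $[t_4,t_6)$, and $e_2$ on $[t_6,t_8]$. A solution of the linearized equations satisfies
\[
\delta\ddot p=\delta\vartheta\times u_f-\delta b_f,\qquad\delta\dot\vartheta=-\delta b_\omega,
\]
with $\delta b_f=e^{-t/T_f}c_0$ and $\delta\vartheta=c_1+e^{-t/T_\omega}c_2$ for constant vectors $c_i$. Suppose that $\delta p$ vanishes at $t_2,\dots,t_8$. On the first interval, Rolle's theorem gives a zero of each component of $\delta\ddot p$. Hence $c_0=0$ and $\delta p\equiv0$ there. On the second interval, $\delta p$ has a double zero at $t_4$ and zeros at $t_5$ and $t_6$. Each component of $\delta\vartheta\times e_1$ thus has two zeros, so it vanishes identically, and again $\delta p\equiv0$. The third interval gives $\delta\vartheta\times e_2\equiv0$ in the same way. Therefore $c_1=c_2=0$, and the solution is zero.
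\end{proof}

Part (b) shows that the disagreement observed in \cite{maurer} for orders zero and one is generic and persists at every finite order. Part (a) removes it for the first-order filters. The only change is to replace $\exp$ by the rational map \eqref{eq:cayley} in the state update.

\section{Conclusions and Future Work}\label{sec:concl}

Under an invertibility or analyticity assumption, two EKFs on a connected matrix Lie group are equivalent exactly when their body forms agree, and one observable system suffices to detect any difference. For left- and right-invariant errors, this ties the resets to the parametrization through \eqref{eq:lr}. The exponential map with the full-order reset is one solution. We have classified all admissible series resets and all groups that admit one of finite order.

These results concern equality of estimates and do not rank the filters by accuracy. Comparing the first-order filter of Proposition~\ref{prop:ins} with the full-order filter is left for future work. For a general group, the parametrization \eqref{eq:rho} is constructed only on an invariant neighborhood of zero, and it would be useful to know when it extends globally. The converse in Theorem~\ref{thm:main} also leaves open which filters agree on a given unobservable system.

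\begin{thebibliography}{99}
\bibitem{lefferts} E. J. Lefferts, F. L. Markley, and M. D. Shuster, ``Kalman filtering for spacecraft attitude estimation,'' \emph{J. Guid. Control Dyn.}, vol. 5, 1982.
\bibitem{markley} F. L. Markley, ``Attitude error representations for Kalman filtering,'' \emph{J. Guid. Control Dyn.}, vol. 26, 2003.
\bibitem{sola} J. Sol\`a, ``Quaternion kinematics for the error-state Kalman filter,'' arXiv:1711.02508, 2017.
\bibitem{bourmaud} G. Bourmaud, R. M\'egret, M. Arnaudon, and A. Giremus, ``Continuous-discrete extended Kalman filter on matrix Lie groups using concentrated Gaussian distributions,'' \emph{J. Math. Imaging Vis.}, vol. 51, 2015.
\bibitem{barrau} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{selig} J. M. Selig, ``Cayley maps for SE(3),'' in \emph{Proc. 12th IFToMM World Congress}, 2007.
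\bibitem{barfoot} T. D. Barfoot, J. R. Forbes, and G. M. T. D'Eleuterio, ``Vectorial parameterizations of pose,'' arXiv:2103.07309, 2021.
\bibitem{luo} Y. Luo, M. Wang, and C. Guo, ``The geometry and kinematics of the matrix Lie group $SE_K(3)$,'' arXiv:2012.00950, 2020.
\bibitem{mueller} M. W. Mueller, M. Hehn, and R. D'Andrea, ``Covariance correction step for Kalman filtering with an attitude,'' \emph{J. Guid. Control Dyn.}, vol. 40, 2017.
\bibitem{ge22} Y. Ge, P. van Goor, and R. Mahony, ``Equivariant filter design for discrete-time systems,'' arXiv:2209.04965, 2022.
\bibitem{gill} R. Gill, M. W. Mueller, and R. D'Andrea, ``Full-order solution to the attitude reset problem for Kalman filtering of attitudes,'' \emph{J. Guid. Control Dyn.}, vol. 43, 2020.
\bibitem{maurer} F. G. Maurer, E. A. Basso, H. M. Schmidt-Didlaukies, and T. H. Bryne, ``Equivalence of left- and right-invariant extended Kalman filters on matrix Lie groups,'' arXiv:2506.01514, 2025.
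\bibitem{ge25} Y. Ge, G. Delama, M. Scheiber, A. Fornasier, P. van Goor, S. Weiss, and R. Mahony, ``The difference between the left and right invariant extended Kalman filter,'' arXiv:2507.04568, 2025.
\bibitem{han} J. Han, W. Ouyang, M. Zhu, and Y. Wu, ``CT-ESKF: A general framework of covariance transformation-based error-state Kalman filter,'' arXiv:2511.00453, 2025.
\bibitem{tian} C. Tian, F. He, and N. Hao, ``Equivariant filter transformations for consistent and efficient visual--inertial navigation,'' arXiv:2603.24130, 2026.
\bibitem{luye} J. Lu and K. Ye, ``The Cayley transform on representations,'' arXiv:2411.02071, 2024.
\bibitem{jacobson} N. Jacobson, \emph{Lie Algebras}. Interscience, 1962.
\bibitem{mityagin} B. Mityagin, ``The zero set of a real analytic function,'' arXiv:1512.07276, 2015.
\bibitem{tits} J. Tits, ``Une classe d'alg\`ebres de Lie en relation avec les alg\`ebres de Jordan,'' \emph{Indag. Math.}, vol. 24, 1962.
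\end{thebibliography}

\end{document}
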